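\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\begin{document}

\title{A Short Proof of the Infinite Diameter Theorem for Hedges' Publication Bias Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Selection models correct a meta-analysis for the tendency of journals to favor significant results. For the step function model of Hedges, Moss proved that every confidence set for the mean effect size, the heterogeneity, or both is unbounded with positive probability. We derive this theorem from one inequality, found by completing a square: along a parabola in the parameter space, all the densities lie below a single integrable function. The proof needs no limiting distribution, normal tail estimate, or mixture representation. It also applies to probit selection.
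\end{abstract}

\section{Introduction}

A meta-analysis can pool only the studies that reach the analyst. If significant results are more likely to be published than others, these studies are a biased sample. \citet{hedges1992} corrects for the bias by letting the probability of publication be a step function of the \textit{p}-value. The correction comes at a price, since the likelihood has long ridges on which very different parameter values fit almost equally well \citep{mcshane2016}.

\citet[Theorem 8]{moss2022} turned this observation into a theorem: whatever the true parameters and the number of studies, a confidence set for the mean effect size or the heterogeneity has infinite diameter with positive probability. His proof, the only one we know of, has three parts. He generalizes the theorem of \citet{gleser1987}, using a sandwich convergence theorem for integrals. He shows by normal tail asymptotics that certain truncated normal densities converge to exponential densities. He then writes Hedges' model as a mixture and extends the Gleser--Hwang theorem to mixtures. The related impossibility theorems of \citet{dufour1997} and \citet{bertanha2020} also start from a convergent sequence of distributions.

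This note replaces convergence by an upper bound. To bound a density from above, any positive lower bound on its normalizing constant will do, and here such a bound comes from setting the heterogeneity to zero. The mixtures can be avoided as well, because a confidence set for Hedges' model must be valid when only the most significant studies are published. The only limit theorem we use is dominated convergence.

Several ingredients are borrowed. The parabola we follow is the one chosen by Moss. Using coverage at remote parameter values, and then passing to all other values through the supports, is the idea of Gleser and Hwang. Completing a square to place an exponential envelope over a truncated normal density is a standard device in rejection sampling \citep[Section 2.1]{robert1995}, and the exponential laws are known to form a boundary of the truncated normal family \citep{castillo1994}. Our contribution is to observe that one envelope serves the whole parabola, and that this is enough to prove the theorem.

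\section{Hedges' publication bias model}

We observe independent effect size estimates $x_1,\ldots,x_N$, where $N\geq1$. Their standard errors $\sigma_i>0$ are known and need not be equal. Without publication bias, $x_i$ would be normal with mean $\theta_0$ and variance $\tau^2+\sigma_i^2$. The unknowns $\theta_0\in\mathbb{R}$ and $\tau\geq0$ are the \emph{mean effect size} and the \emph{heterogeneity}.

In a selection model, a study with one-sided \textit{p}-value $u$ is published with probability $w(u)$. Write $w_i(x)=w(\Phi(-x/\sigma_i))$, where $\Phi$ is the standard normal distribution function. The $i$th published estimate then has density
\begin{equation}
f_i(x;\theta_0,\tau)\propto w_i(x)\exp\left\{-\frac{(x-\theta_0)^2}{2(\tau^2+\sigma_i^2)}\right\}.\label{eq:model}
\end{equation}

In \emph{Hedges' model}, cutoffs $0=\alpha_0<\alpha_1<\cdots<\alpha_K=1$ are given, and $w(u)=\rho_k$ for $u\in(\alpha_{k-1},\alpha_k]$. The weights $1=\rho_1\geq\rho_2\geq\cdots\geq\rho_K\geq0$ are unknown. We take $K\geq2$, as there is no selection when $K=1$.

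The \emph{basic model} is the submodel with $\rho=(1,0,\ldots,0)$, a form of selection that goes back to \citet{hedges1984}. In it, $w_i$ is the indicator of $[c_i,\infty)$, where $c_i=\sigma_i\Phi^{-1}(1-\alpha_1)$, so the sample lies in
\[
S=[c_1,\infty)\times\cdots\times[c_N,\infty).
\]
Since $\rho_1=1$, every joint density in Hedges' model is strictly positive on $S$.

\section{Confidence sets of infinite diameter}

Let the parameter of interest $\psi$ be $\theta_0$, $\tau$, or $(\theta_0,\tau)$, and let $\|\psi\|$ be its Euclidean norm. We treat the three cases together.

\begin{defn}
Let $0\leq\gamma<1$. A \emph{confidence set} of level $\gamma$ assigns to each sample a set $C$ of values of $\psi$, in such a way that $P(\psi\in C)\geq1-\gamma$ whenever $P$ is a distribution in the model with parameter value $\psi$.
\end{defn}

\begin{defn}
The \emph{diameter} of $C$ is $D=\sup\{\|\psi\|:\psi\in C\}$, with $\sup\emptyset=0$. We say that $C$ has \emph{infinite diameter with positive probability} if $P(D=\infty)>0$ under every distribution $P$ in the model.
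\end{defn}

These are the definitions of \citet{moss2022}, who phrases them through the rejection sets $\{\psi\notin C\}$. As he does, we take the rejection sets and $D$ to be measurable. Note that $D=\infty$ exactly when $C$ is unbounded.

The following lemma supplies the envelope. The short calculation behind it is given in the appendix.

\begin{lem}\label{lem:envelope}
Fix a selection function with $0<\int e^{-x}w_i(x)\,dx<\infty$. There is a finite constant $M_i$ such that
\[
f_i(x;-\tau^2,\tau)\leq M_i\,e^{-x}w_i(x)\qquad\text{for all }x\in\mathbb{R}\text{ and }\tau\geq0.
\]
\end{lem}

We apply it first to the basic model, recovering Theorem 6 of \citet{moss2022}.

\begin{thm}\label{thm:basic}
In the basic model, every confidence set for $\theta_0$, $\tau$, or $(\theta_0,\tau)$ has infinite diameter with positive probability. Equivalently, $S\cap\{D=\infty\}$ has positive Lebesgue measure.
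\end{thm}

\begin{proof}
Let $P_\tau$ be the law of the sample at the parameter $(-\tau^2,\tau)$. By Lemma \ref{lem:envelope}, its density is at most the integrable function $h(x)=1_S(x)\prod_{i=1}^N M_ie^{-x_i}$. When $\tau\geq1$, each of the three choices of $\psi$ has $\|\psi\|\geq\tau$ at this parameter, so covering $\psi$ forces $D\geq\tau$. Hence
\[
0<1-\gamma\leq P_\tau(D\geq\tau)\leq\int_{\{D\geq\tau\}}h\,dx\longrightarrow\int_{\{D=\infty\}}h\,dx
\]
as $\tau\to\infty$, by dominated convergence. Thus $S\cap\{D=\infty\}$ has positive Lebesgue measure. The two conclusions are equivalent because every density in the basic model is positive on $S$ and zero elsewhere.
\end{proof}

The main result, Theorem 8 of \citet{moss2022}, is now immediate.

\begin{thm}\label{thm:hedges}
In Hedges' model with known cutoffs and unknown $\rho$, every confidence set for $\theta_0$, $\tau$, or $(\theta_0,\tau)$ has infinite diameter with positive probability.
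\end{thm}

\begin{proof}
A confidence set for Hedges' model is also one for the basic submodel. By Theorem \ref{thm:basic}, $S\cap\{D=\infty\}$ has positive Lebesgue measure, and every density in Hedges' model is positive on $S$.
\end{proof}

\section{Remarks}

Moss allows zero weights when he defines the model, but takes them to be positive in his mixture representation. Theorem \ref{thm:hedges} holds under either convention. Suppose that coverage is required only for strictly positive $\rho$. Fix $(\theta_0,\tau)$ and take $\rho=(1,\varepsilon,\ldots,\varepsilon)$. By (\ref{eq:model}), the coverage probability is a ratio of two polynomials in $\varepsilon$, and the denominator is positive on $[0,1]$. The coverage is at least $1-\gamma$ for $0<\varepsilon\leq1$, hence also at $\varepsilon=0$. So we again have a confidence set for the basic model, which is all the proof uses.

\citet[Section 2]{moss2022} doubted that his result would extend to continuous selection functions, and named the probit function of \citet{copas2013} as an example. For this example it does extend. Let $w_i(x)=\Phi(a+bx/\sigma_i)$ in (\ref{eq:model}), with $a\in\mathbb{R}$ and $b>0$. If $Z$ is standard normal, then
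\[
\int e^{-x}w_i(x)\,dx=E\int_{\sigma_i(Z-a)/b}^{\infty}e^{-x}\,dx=E\,e^{-\sigma_i(Z-a)/b}<\infty,
\]
so Lemma \ref{lem:envelope} applies. The proof of Theorem \ref{thm:basic} goes through with $S=\mathbb{R}^N$ and $h(x)=\prod_{i=1}^N M_ie^{-x_i}w_i(x_i)$. Under probit selection, every confidence set for $\theta_0$, $\tau$, or $(\theta_0,\tau)$ therefore has infinite diameter with positive probability, even when $a$ and $b$ are known.

\section*{Appendix}

\begin{proof}[Proof of Lemma \ref{lem:envelope}]
Drop the index $i$ and put $v=\tau^2+\sigma^2$. Squaring $x+\tau^2=(x-\sigma^2)+v$ gives
\[
\frac{(x+\tau^2)^2}{2v}=\frac{(x-\sigma^2)^2}{2v}+x+\left(\frac v2-\sigma^2\right).
\]
The last term does not involve $x$, and cancels when (\ref{eq:model}) is normalized. With $g_\tau(x)=\exp\{-(x-\sigma^2)^2/(2v)\}$ we have $0<g_0\leq g_\tau\leq1$, because $v\geq\sigma^2$. Therefore
\[
f(x;-\tau^2,\tau)=\frac{e^{-x}w(x)g_\tau(x)}{\int e^{-t}w(t)g_\tau(t)\,dt}\leq\frac{e^{-x}w(x)}{\int e^{-t}w(t)g_0(t)\,dt}.
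\]
The last denominator is positive, finite, and free of $\tau$. Take $M$ to be its reciprocal.
\end{proof}

\end{document}
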